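\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\K}{\mathbb{K}}

\begin{document}
\title{On the memory required by delay-and-code schemes for acyclic multicast networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a delay-and-code scheme, each edge leaving a node carries the binary sum of at most one delayed copy of each incoming sequence. Prasad and Rajan proved that such a scheme achieves the mincut rate in every acyclic single-source multicast network with $N$ sinks, using $N-1$ memory elements per incoming edge. We improve this result in three ways. $(a)$ For every such network, and every choice of flow paths calling for $\gamma$ two-input adders, the same per-edge bound can be met with total encoding memory $O(\gamma N(\log\log N)^2/\log N)$, in place of $O(\gamma N)$. $(b)$ Every such network also has a scheme with only $\lfloor (N-1)/2\rfloor$ elements per incoming edge. $(c)$ If the intermediate nodes have degree at most three and induce no undirected cycle of length at most $\log\log N$, then $O(N/\log\log N)$ elements per incoming edge suffice at those nodes. We also construct networks of the last kind in which some edge needs more than $N/\log^8N$ elements, and deduce that all three bounds are optimal in the worst case up to powers of $\log N$. Whether $o(N)$ elements on every edge suffice for every topology is left open.
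\end{abstract}

\section{Introduction}
\label{sec1}

Network coding achieves the mincut rate for multicast \cite{ACLY}, and linear codes suffice for this purpose \cite{CLY,KoM}. For an acyclic network with $N$ sinks, the Linear Information Flow (LIF) algorithm \cite{JSCEEJT} constructs such a code over any field with more than $N$ elements. Memory at the nodes can take the place of a large field \cite{FRT}. In particular, binary polynomials of degree $O(\log N)$ can serve as coefficients, but then each input may contribute $\Theta(\log N)$ terms to an output.

Barbero and Ytrehus \cite{BaY} proposed using monomial coefficients only, so that each input contributes a single stored symbol. They conjectured that bounded delays always suffice. Related schemes use cyclic shifts of a block instead of delays \cite{KeK,TSLYL}.

Prasad and Rajan \cite{PrR} called the monomial scheme \textit{delay-and-code} and proved its feasibility for acyclic networks. Their Proposition 4 requires $N-1$ memory elements for each incoming edge. Their Proposition 5 treats \textit{uniform} schemes, in which an intermediate node uses only one delayed version of each input. It requires node-disjoint paths and $\delta(N-1)$ elements, where $\delta$ is the largest out-degree. To our knowledge, these are still the best general bounds.

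Both bounds come from allowing every sink to exclude one value of every coefficient. In this work we show that most coefficients need far fewer values. We postpone the choice of a small random set of coefficients. A value excluded by a sink is then either determined by a small piece of the network, and there are few such pieces, or it depends on many other coefficients, one of which is likely to have been postponed. The resulting saving does not depend on the rate or the size of the network.

\begin{table*}
\centering
\normalsize
\caption{Encoding memory of delay-and-code schemes with $N$ sinks}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Quantity} & \textbf{Acyclic networks covered} & \textbf{From \cite{PrR}} & \textbf{This work}\\
\hline
Total, with $\gamma$ adders & all & $O(\gamma N)$ & $O(\gamma N(\log\log N)^2/\log N)$\\
\hline
Per edge & all & $N-1$ & $\lfloor (N-1)/2\rfloor$\\
\hline
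Per edge, uniform & node-disjoint paths & $\delta(N-1)$ & $\lfloor (N-1)/2\rfloor$\\
\hline
Per edge, intermediate nodes & degree $\le3$, girth $>\log\log N$ & $N-1$ & $O(N/\log\log N)$\\
\hline
\end{tabular}
\label{tab1}
\end{table*}

Table \ref{tab1} compares the bounds. Our results hold for instantaneous and unit-delay networks alike, and are listed below.
\begin{itemize}
\item In every acyclic multicast network, the per-edge bound $N-1$ can be kept while the memory per adder falls to $O(N(\log\log N)^2/\log N)$ on average (Proposition \ref{prop1} and Corollary \ref{cor1}). This is our main result.
\item The per-edge bound can be halved in every such network. With node-disjoint paths the scheme can also be made uniform, which removes the factor $\delta$ (Proposition \ref{prop2}).
\item In networks of bounded degree without short undirected cycles, long delays can be spread over neighbouring nodes. The memory on every edge entering an intermediate node is then $o(N)$ as $N$ and the girth grow (Proposition \ref{prop3} and Corollary \ref{cor2}).
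\item None of these bounds can be improved by more than a power of $\log N$ in the worst case (Proposition \ref{prop4}).
\end{itemize}

Section \ref{sec2} describes the model and its matrix form. Section \ref{sec3} treats the total memory, and Section \ref{sec4} the memory per edge. Section \ref{sec5} discusses what remains open. Proofs are collected in the appendices.

\section{Delay-and-code schemes for acyclic networks}
\label{sec2}

We use the model of \cite{PrR}. A \textit{multicast network} $\cal G$ is a finite acyclic multigraph with unit-capacity edges, one source and $N\ge2$ sinks. Sinks have no outgoing edges. The source receives $h$ binary sequences on $h$ imaginary edges, and its mincut to each sink is at least $h$. We write $\K=\mathbb{F}_2(z)$. Logarithms are to base two, and all implied constants are absolute.

Let $\tau=0$ for the instantaneous network ${\cal G}_{inst}$ and $\tau=1$ for the unit-delay network ${\cal G}_{ud}$. Every statement below applies to both. In a \textit{delay-and-code scheme}, the sequence on a real edge $e$ is
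\begin{equation}
\label{eqmodel}
y_e(z)=z^{\tau}\sum_{p:\,head(p)=tail(e)}x_{e,p}\,y_p(z),
\end{equation}
where $x_{e,p}=m_{e,p}z^{a_{e,p}}$ with $m_{e,p}\in\mathbb{F}_2$ and an integer \textit{delay} $a_{e,p}\ge0$. We take $a_{e,p}=0$ when $m_{e,p}=0$. The scheme is \textit{feasible} if the transfer matrix of each sink has rank $h$ over $\K$. It is \textit{uniform} if, at intermediate nodes, the nonzero $x_{e,p}$ depend only on $p$.

A shift register of length $\mu(p)=\max_e a_{e,p}$ serves all uses of the edge $p$. The \textit{total memory} is $\sum_p\mu(p)\le\sum_{e,p}a_{e,p}$. This includes the memory of the source. As in the bounds of \cite{PrR}, it excludes the decoders.

A \textit{flow system} consists of $h$ edge-disjoint paths from the imaginary edges to each sink. Edges on none of these paths are discarded. A \textit{connection} is a pair $(p,e)$ of consecutive edges on one of the paths, and $P(e)$ is the set of such $p$. Our constructions use nonzero coefficients only on connections. They therefore need at most
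\begin{equation*}
\gamma=\sum_{e\ \mathrm{real}}\left(|P(e)|-1\right)
\end{equation*}
two-input adders. There are at most $2\gamma$ connections $(p,e)$ with $|P(e)|\ge2$, so \cite[Proposition 4]{PrR} gives total memory $O(\gamma N)$.

Following \cite{HKM}, we treat code design as simultaneous matrix completion. A \textit{line} is a row or a column. A \textit{system} is a matrix $W$ together with $N$ square submatrices $W_t$ such that:
\begin{enumerate}
\item each nonzero entry is either an element of $\K$ (a \textit{constant entry}) or a $\K$-multiple of a variable that occurs nowhere else;
\item each line has at most one constant entry;
\item each $f_t=\det W_t$ is a nonzero polynomial.
\end{enumerate}
The $f_t$ are multilinear. An assignment of values in $\K$ to some of the variables is \textit{valid} if every $f_t$ remains a nonzero polynomial in the others. Every restriction of a valid assignment is valid.

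A flow system gives a system as follows. Take a row for each real edge and a column for each edge. Put $W_{e,e}=1$, put $W_{e,p}=z^\tau x_{e,p}$ on connections, and put zero elsewhere. The solutions of (\ref{eqmodel}) form the kernel of $W$. Obtain $W_t$ by deleting the columns of the last edges of the $h$ paths to $t$. Then $W_t$ is nonsingular exactly when those edges determine the messages. Routing along the paths to $t$ shows that $f_t$ is a nonzero polynomial. Hence a valid assignment of all the variables is a feasible code.

The next lemma is the usual greedy step, applied to one line at a time.

\begin{lemma}
\label{lem1}
Given a valid assignment, let $x_1,\dots,x_d$ be unassigned variables in one line. The assignment extends validly to them, with each $x_i$ equal to zero or to a nonnegative power of $z$, and with the exponents summing to at most $N-1$.
\end{lemma}
\textit{Proof:} See Appendix \ref{appA}.

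\section{Reduction of the total memory}
\label{sec3}

\subsection{A sublinear bound on the memory per adder}

The following proposition keeps the conclusion of \cite[Proposition 4]{PrR} as its part (A), and adds that almost all the delays are much shorter.

\begin{proposition}
\label{prop1}
Let $\cal G$ be a multicast network with $N$ sinks, and fix any flow system, with $\gamma$ adders. Let $0<\epsilon\le1$ and $j=\lfloor\sqrt{\epsilon\log N}/16\rfloor$. Then there is a feasible delay-and-code scheme with the following properties.
\begin{enumerate}
\item[(A)] Every delay is at most $N-1$.
\item[(B)] At most $\epsilon\gamma$ delays exceed $8N/(\epsilon2^j)$.
\item[(C)] The delays sum to at most $\gamma N(\epsilon/2+20\cdot2^{-j})$.
\end{enumerate}
\end{proposition}
\textit{Proof:} See Appendix \ref{appD}.

For large $N$ we may take $\epsilon=256\lceil\log\log N\rceil^2/\log N$, so that $2^j\ge\log N$. This gives the following corollary.

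\begin{corollary}
\label{cor1}
A multicast network that has a flow system with $\gamma$ adders has a feasible delay-and-code scheme with $\mu(p)\le N-1$ for all $p$ and total memory
\begin{equation*}
O\left(\gamma N\,\frac{(\log\log N)^2}{\log N}\right).
\end{equation*}
In particular, if the sets $P(e)$ have bounded size, the average memory per edge is $o(N)$.
\end{corollary}

\subsection{Counting with postponed coefficients}
\label{count}

We compare the weighted numbers of partial solutions before and after one variable is added. This is the counting method of Rosenfeld \cite{Ros}. Lemmas \ref{lem2} and \ref{lem3} supply the estimates that make it useful when there are fewer candidate values than sinks.

Fix a system and a set $X$ of its variables, with at most $\Delta$ members of $X$ in each line. Variables outside $X$ stay unassigned. Let $\Gamma$ be the bipartite graph whose vertices are the lines and whose edges are the constant entries and the variables in $X$. Its degrees are at most $\Delta+1$, and its constant edges form a matching.

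Fix also a set ${\cal A}\subset\K$ of size $D$, a number $\lambda>0$, and a nonempty family $\cal F$ of subsets of $X$ that is closed under taking subsets. A \textit{state} on $S\subseteq X$ is a map $w:S\to{\cal A}\cup\{*\}$ whose values in $\cal A$ form a valid assignment and whose starred variables form a member of $\cal F$. Starred variables are unassigned. The \textit{weight} of a state is the product of $\lambda$ for each star and $1/D$ for each value. Let $Z(S)$ be the total weight. When $Z(S)>0$, we write $\Pr_S$ and $\mathbb{E}_S$ for the distribution proportional to weight.

Fix $x\in X\setminus S$. Write $f[w]$ for a polynomial $f$ after the values of $w$ are substituted, and $f[w,a]$ if $x=a$ is substituted as well. Sink $t$ \textit{forbids} $a\in\cal A$ in the state $w$ if $f_t[w,a]=0$. A sink forbids at most one value. If $F(w)$ is the number of distinct forbidden values, then
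\begin{equation}
\label{eqratio}
Z(S\cup\{x\})\ge\left(1-\mathbb{E}_S[F]/D\right)Z(S).
\end{equation}

Suppose that $t$ forbids $a$. A variable $y\ne x$ is \textit{pivotal} for $t$ if $(\partial_yf_t)[w,a]\ne0$. A pivotal variable must have a value in $w$, since for an unassigned $y$ this expression is a derivative of the zero polynomial.

\begin{lemma}
\label{lem2}
If $t$ forbids $a$ in the state $w$, then $\Gamma$ has a connected subgraph $Q_t(w)$ that contains the edge $x$ and in which every other variable is pivotal for $t$. Moreover, $a$ is determined by $w$ and the vertex set of $Q_t(w)$, independently of $t$.
\end{lemma}
\textit{Proof:} See Appendix \ref{appB}.

In a graph of maximum degree $d$, at most $d^{2i}$ subtrees with $i$ edges contain a given vertex, because each is traced by a walk of length $2i$. By Lemma \ref{lem2}, the sinks for which $Q_t(w)$ has at most $k$ vertices therefore forbid at most
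\begin{equation}
\label{eqsmall}
(\Delta+1)^{2k}
\end{equation}
values in all, however many such sinks there are. The other sinks are handled by the next lemma.

\begin{lemma}
\label{lem3}
Let $\cal J$ be a fixed family of $j$-subsets of $X$, where $j\ge1$ and $2j|{\cal J}|\le D$. Fix a sink $t$ and $r\ge1$. Let $E$ be the event that $t$ forbids a value and at least $r$ sets $J\in\cal J$ have both of the following properties: all members of $J$ are pivotal for $t$, and the union of $J$ with the starred variables is in $\cal F$. Then
\begin{equation*}
{\Pr}_S(E)\le\frac{2}{r\lambda^j}.
\end{equation*}
\end{lemma}
\textit{Proof:} See Appendix \ref{appC}.

\section{Reduction of the memory per incoming edge}
\label{sec4}

\subsection{Arbitrary acyclic networks}

The rank conditions in a step of the LIF algorithm are homogeneous in the coefficients, so only differences of delays matter. A new input can be placed either before or after the inputs already combined, and this saves a factor of two.

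\begin{proposition}
\label{prop2}
Every multicast network with $N$ sinks has a feasible delay-and-code scheme with $\mu(p)\le\lfloor(N-1)/2\rfloor$ for all $p$. If each sink has $h$ internally node-disjoint paths from the source, the scheme can be chosen uniform.
\end{proposition}
\textit{Proof:} See Appendix \ref{appE}.

\begin{example}
Two inputs with $M$ memory elements each can be combined in $2M+3$ pairwise non-proportional ways. These are given, up to scaling, by $(1,0)$, $(0,1)$ and $(1,z^a)$ with $|a|\le M$. Thus $2M+3$ linear forms can exclude all of them. No argument that treats one edge at a time against arbitrary linear forms can therefore improve Proposition \ref{prop2}. The same count shows that the $\binom n2$ combination network needs $M\ge(n-3)/2$, which is of order $\sqrt N$.
\end{example}

\subsection{Networks without short cycles}

The \textit{connection graph} $\Lambda$ of a flow system is an undirected graph whose vertices are the edges of the network. It has a \textit{link} $\{p,e\}$ for each connection $(p,e)$ at an intermediate node. If $\Lambda$ has no short cycle, an isolated long delay can be distributed over nearby links by retiming \cite{LeS}. The counting of Subsection \ref{count} can keep the long delays far enough apart for this to work.

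\begin{proposition}
\label{prop3}
There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, and let the integers $\Delta\ge2$ and $\rho\ge1$ satisfy $(2\Delta)^\rho\le(\log N)^{1/30}$. Suppose that a multicast network with $N$ sinks has a flow system whose connection graph has maximum degree at most $\Delta$ and no cycle of length at most $\rho$. Then it has a feasible delay-and-code scheme with
\begin{equation*}
\mu(p)\le3\lceil N/\rho\rceil-1
\end{equation*}
at all intermediate nodes, and $\mu(p)\le N-1$ at the source.
\end{proposition}
\textit{Proof:} See Appendix \ref{appF}.

The \textit{girth} of a network will mean the girth of the undirected multigraph induced by its intermediate nodes. Suppose that these nodes have total degree at most three. Then $\Lambda$ has degree at most four, and the links at any one node form a forest. If a set of intermediate nodes induces a forest, the links at those nodes together also form a forest. So the girth of $\Lambda$ is at least that of the network. Taking $\Delta=4$ and $\rho=\lfloor(\log\log N)/90\rfloor$ gives the following.

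\begin{corollary}
\label{cor2}
Let the intermediate nodes of a multicast network have degree at most three, and let its girth exceed $\log\log N$. Then $O(N/\log\log N)$ memory elements per incoming edge suffice at the intermediate nodes, with at most $N-1$ per incoming edge at the source.
\end{corollary}

\subsection{A nearly matching lower bound}

The savings above are at most logarithmic. The next proposition shows that a polynomial saving is impossible.

\begin{proposition}
\label{prop4}
For every sufficiently large $N$ there is a multicast network with $N$ sinks that satisfies the hypotheses of Corollary \ref{cor2}, and in which every feasible delay-and-code scheme has $\mu(p)>N/\log^8N$ for some edge $p$ entering an intermediate node. The network has a flow system with $\gamma=O(\log^4N)$, so its total memory is $\Omega(\gamma N/\log^{12}N)$.
\end{proposition}
\textit{Proof:} See Appendix \ref{appG}.

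The sinks in this construction test cycles of two-input combinations, as in the Swirl networks of \cite{SYLL}. The passage from zero-sum cycles to a Cayley graph of the symmetric group, and the use of characters, are due to Kane, Lovett and Rao \cite{KLR}. Cycles with fixed points were used in that setting by Coregliano and Jeronimo \cite{CoJ}. Here we need a lower bound on the fraction of zero-sum cycles, so that few sinks suffice.

\section{Concluding remarks}
\label{sec5}

In every acyclic multicast network, delay-and-code schemes need only $o(N)$ memory elements per adder on average. The worst-case value of this average is $N/(\log N)^{\Theta(1)}$.

For the longest single register our results are less complete. Its worst-case length lies between $N/\log^8N$ and $N/2$ for large $N$, and we have proved an $o(N)$ bound only under the degree and girth conditions of Proposition \ref{prop3}. Removing these conditions is the main open problem.

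Propositions \ref{prop1} and \ref{prop3} are existence results whose gains appear only for very large $N$. Proposition \ref{prop2} is constructive and applies to every $N\ge2$. Efficient constructions with better constants would be of interest, as would bounds that include the memory of the decoders.

\appendices

\section{Proof of Lemma \ref{lem1}}
\label{appA}
\begin{IEEEproof}
After the given substitution, expansion along the line gives $f_t=c_0+\sum_ic_ix_i$, where the $c_i$ are polynomials not involving $x_1,\dots,x_d$. If $c_1=\dots=c_d=0$, sink $t$ imposes no condition. Otherwise, associate $t$ with the last $i$ for which $c_i\ne0$. Let $N_i$ be the number of sinks associated with $i$.

Assign $x_1,\dots,x_d$ in order. Each sink associated with $i$ excludes at most one value of $x_i$, and is unaffected by later choices. Take $x_i=0$ if $N_i=0$. Otherwise one of the $N_i+1$ values $0,1,z,\dots,z^{N_i-1}$ is available. The exponents sum to at most $\sum_i\max(N_i-1,0)\le N-1$.
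\end{IEEEproof}

\section{Proof of Lemma \ref{lem2}}
\label{appB}
\begin{IEEEproof}
We have $f_t[w]=A\cdot(x-a)$ with $A\ne0$. Over the field of rational functions in the unassigned variables, the matrix $W_t[w,a]$ is thus singular and has a nonzero cofactor at $x$. It has corank one. Its cofactor at each position $(i,l)$ is therefore $u_iv_l$, for a suitable left kernel vector $u$ and right kernel vector $v$.

Let $R$ and $C$ be the supports of $u$ and $v$. The position $(i_0,l_0)$ of $x$ lies in $R\times C$. Every other variable in $R\times C$ has a nonzero cofactor, so it is pivotal and belongs to $X$. Consequently all nonzero entries in $R\times C$ are edges of $\Gamma$. Define $Q_t(w)$ to be the component containing $x$ in the subgraph of $\Gamma$ induced by $R\cup C$.

Let $B$ be the submatrix of $W[w,a]$ on the rows and columns of this component. The restrictions of $u$ and $v$ are left and right kernel vectors of $B$, and they are nonzero at $i_0$ and $l_0$. So the unit vector at $i_0$ is outside the column space of $B$, and the unit vector at $l_0$ is outside its row space. Any change to the entry $(i_0,l_0)$ therefore raises the rank of $B$, a fact familiar from matrix completion \cite{Gee}. Hence $a$ is the unique value of $x$ that minimizes the rank of this submatrix of $W[w]$. This description uses only $w$ and the vertex set of $Q_t(w)$.
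\end{IEEEproof}

\section{Proof of Lemma \ref{lem3}}
\label{appC}
\begin{IEEEproof}
Consider the pairs $(w,J)$ in which $w\in E$ and $J\in\cal J$ has the two stated properties. Starring the members of $J$ gives a state $w'$ on $S$ whose weight is $(\lambda D)^j$ times that of $w$. We claim that each $w'$ arises from at most $2D^j$ pairs. Summing weights over the pairs then gives
\begin{equation*}
r(\lambda D)^j\,{\Pr}_S(E)\le2D^j,
\end{equation*}
which is the required bound.

Fix $w'$. A pair that produces it is specified by $J$ and the erased values $b\in{\cal A}^J$. Write $f_t[w']=Ax+B$, where $A$ and $B$ do not involve $x$. For each variable $y\ne x$ that is unassigned in $w'$, put
\begin{equation*}
\Omega_y=A\,\partial_yB-B\,\partial_yA.
\end{equation*}
This polynomial has degree at most two in each variable. Let $J_0=\{y:\Omega_y\ne0\}$, which depends only on $w'$ and $t$.

Suppose that $(J,b)$ specifies a pair $(w,J)$, and let $a$ be the value forbidden by $t$ in $w$. Then $A|_{J=b}\ne0$ and $B|_{J=b}=-aA|_{J=b}$. Therefore
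\begin{equation*}
\Omega_y|_{J=b}=A|_{J=b}\cdot(\partial_yf_t)[w,a].
\end{equation*}
The right side is nonzero for $y\in J$, because such a $y$ is pivotal. It is zero for $y\notin J$, because such a $y$ is unassigned in $w$. In particular, $J\subseteq J_0$.

The choice $J=J_0$ accounts for at most $D^j$ pairs. For any other $J\subset J_0$, fix $y\in J_0\setminus J$. Then $b$ must make the nonzero polynomial $\Omega_y$ vanish identically in the variables outside $J$. So $b$ is a zero of a fixed nonzero polynomial in the variables of $J$, of total degree at most $2j$. By the Schwartz--Zippel lemma, at most $2jD^{j-1}$ points of ${\cal A}^J$ are such zeros. The number of pairs is thus at most $D^j+2j|{\cal J}|D^{j-1}\le2D^j$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop1}}
\label{appD}
\begin{IEEEproof}
\textit{Step 1: Removing the forwarding edges.} Call $e$ a coding edge if $|P(e)|\ge2$. Give every other real edge the coefficient $1$ on its only connection. Each edge $p$ then carries a monomial multiple of the sequence on $o(p)$, the nearest coding or imaginary edge at or upstream of $p$. If several members of $P(e)$ have the same $o(p)$, keep the variable of one of them and set the others to zero.

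Form $W$ as in Section \ref{sec2}, with rows for the coding edges and columns for the coding and imaginary edges. The variable $x_{e,p}$, multiplied by a power of $z$, now lies in column $o(p)$. Obtain $W_t$ by deleting the columns $o(p)$ of the last edges $p$ of the paths to $t$. A flow path through $p$ also passes through $o(p)$. So these $h$ columns are distinct, and routing with the retained variables again shows that $f_t\ne0$. We have a system with at most $\gamma$ rows and at most $2\gamma$ variables.

If $j\le2$, apply Lemma \ref{lem1} to each row. Every delay is at most $N-1$ and their sum is at most $\gamma N$, which gives (A)--(C). From now on assume $j\ge3$.

\textit{Step 2: Parameters.} Put
\begin{gather*}
\Delta=2^j,\qquad\lambda=\epsilon/8,\qquad D=\lceil8N2^{-j}\rceil\le N,\\
m=\lceil2j/\lambda\rceil,\qquad k=2m+4\le34j/\epsilon.
\end{gather*}
We have $2k(j+2)\le114j^2/\epsilon\le\frac12\log N$ and $2^j\le\sqrt N$. Hence
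\begin{equation}
\label{eqparam}
(2\Delta+2)^{2k}\le\sqrt N\le D.
\end{equation}
Call a line \textit{long} if it has more than $\Delta$ variables. There are at most $4\gamma2^{-j}$ long lines. Let $X$ consist of the variables that lie in no long line. Take ${\cal A}=\{1,z,\dots,z^{D-1}\}$, and let $\cal F$ contain all subsets of $X$. The state with only stars shows that every $Z(S)$ is positive.

\textit{Step 3: Few stars suffice.} Fix $x\in X$ and put $S=X\setminus\{x\}$. Let $\cal J$ consist of the $j$-subsets of $X$ contained in some subtree of $\Gamma$ that has $k$ vertices and includes the row of $x$. Then $|{\cal J}|\le(\Delta+1)^{2k}2^k$. As $2j\le2^k$, (\ref{eqparam}) gives $2j|{\cal J}|\le D$.

Suppose that $t$ forbids a value and $Q_t(w)$ has more than $k$ vertices. Take a subtree of $Q_t(w)$ with $k$ vertices that includes the row of $x$. At most $k/2$ of its $k-1$ edges are constant, and at most one is $x$. So at least $m$ are pivotal variables. Lemma \ref{lem3} applies with
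\begin{equation*}
r=\binom mj\ge(m/j)^j\ge(2/\lambda)^j,
\end{equation*}
and this event has probability at most $2^{1-j}$ for each $t$. By (\ref{eqsmall}) and (\ref{eqparam}),
\begin{equation*}
\mathbb{E}_S[F]\le(\Delta+1)^{2k}+N2^{1-j}\le D/4+D/4.
\end{equation*}
Thus $Z(X)\ge Z(S)/2$ by (\ref{eqratio}), and
\begin{equation*}
{\Pr}_X(x\text{ is starred})=\lambda Z(S)/Z(X)\le2\lambda.
\end{equation*}
This holds for every $x\in X$. Some state on $X$ therefore has at most $2\lambda|X|\le\epsilon\gamma/2$ stars.

\textit{Step 4: Completion.} Starting from this state, apply Lemma \ref{lem1} to each starred variable, and then to the unassigned variables of each long line in turn. The result is a feasible scheme satisfying (A). Its delays are of three kinds.
\begin{itemize}
\item At most $2\gamma$ come from $\cal A$, and each is below $8N2^{-j}$.
\item At most $\epsilon\gamma/2$ replace stars, and each is below $N$.
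\item The rest lie in long lines and sum to at most $4\gamma N2^{-j}$.
\end{itemize}
Adding these contributions proves (C). No delay of the first kind exceeds $8N/(\epsilon2^j)$, and at most $\epsilon\gamma/2$ of the third kind do. This proves (B).
\end{IEEEproof}

\section{Proof of Proposition \ref{prop2}}
\label{appE}
\begin{IEEEproof}
Let $M=\lfloor(N-1)/2\rfloor$. We first show that any nonempty family of at most $N$ nonzero linear forms on $\K^d$ has a common nonzero point in $\{0,1,z,\dots,z^M\}^d$, that is, a point at which none of the forms vanishes.

Let $N_i$ be the number of forms whose last nonzero coefficient is the $i$th, and put $n_i=N_1+\dots+N_i$. We choose $x_1,\dots,x_d$ in order, allowing negative exponents for the moment. Step $i$ must avoid at most $N_i$ values. Put $x_i=0$ while $n_i=0$, and put $x_i=1$ at the first $i$ with $n_i>0$. From then on we maintain
\begin{equation*}
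2\sigma_i\le n_i-1,
\end{equation*}
where $\sigma_i$ is the difference between the largest and smallest exponents used so far.

At a later step $i$, write $\sigma=\sigma_{i-1}$ and let $c\ge0$ be the least integer with $\sigma+2c+2>N_i$. The candidates are zero and the $\sigma+2c+1$ powers of $z$ whose exponents are within $c$ of the interval spanned so far. One of them is available, and $\sigma_i\le\sigma+c$. If $c=0$, the invariant is preserved. If $c\ge1$, then $\sigma+2c\le N_i$, so
\begin{equation*}
2\sigma_i\le\sigma+N_i\le n_i-1.
\end{equation*}
At the end, multiply the vector by a power of $z$ that makes its smallest exponent zero. This proves the claim.

Now process the edges in ancestral order, as in the LIF algorithm. For each sink $t$, keep the global encoding vectors of the most recently processed edges on its $h$ paths linearly independent. Suppose that $e$ replaces its predecessor $p$ on one of these paths. The new determinant is a linear form in $(x_{e,p'})_{p'\in P(e)}$, and its coefficient at $p$ is nonzero. The claim gives coefficients that serve all sinks using $e$.

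If the paths to each sink are internally node-disjoint, process the source edges as before. At each intermediate node, process all outgoing edges together, with $x_{e,p}=x_p$ for every connection $(p,e)$. A sink has at most one path through the node, so only one of its $h$ vectors changes. Its condition is again that one nonzero linear form in the $x_p$ should not vanish. The claim now yields a uniform scheme.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop3}}
\label{appF}
\begin{IEEEproof}
Use the system of Section \ref{sec2}, with $X$ the set of links of $\Lambda$. Distances between links are measured in the line graph of $\Lambda$. Put $\beta=(2\Delta)^\rho$. At most $\beta^i$ links lie within distance $i\rho$ of a given link. Let $\cal F$ consist of the sets of links at pairwise distances greater than $2\rho$, and put
\begin{gather*}
D=\lceil N/\rho\rceil,\qquad{\cal A}=\{z^D,\dots,z^{2D-1}\},\\
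\lambda=\beta^{-22}/32,\qquad m=32\rho/\lambda,\qquad k=2m\beta^4+4.
\end{gather*}
The logarithms of $\beta^{5m}$ and $(\Delta+1)^{2k}$ are $O(\beta^{27})=O(\log^{0.9}N)$, whereas $D\ge N/\log N$. So, for a suitable $N_0$,
\begin{equation}
\label{eqparam2}
2\beta^{5m}\le D,\qquad4(\Delta+1)^{2k}\le D.
\end{equation}

\textit{Step 1: A state on $X$ exists.} We prove by induction on $|S|$ that $Z(S\cup\{x\})\ge Z(S)/2$ for all $x\in X\setminus S$. Since $Z(\emptyset)=1$, the induction hypothesis gives $Z(S)>0$. For $J\subseteq S$ it also gives
\begin{equation}
\label{eqstars}
{\Pr}_S(J\text{ is all starred})\le\lambda^{|J|}\frac{Z(S\setminus J)}{Z(S)}\le(2\lambda)^{|J|}.
\end{equation}

A \textit{skeleton} is a set $Y$ of $m$ links other than $x$ with two properties. The members of $Y\cup\{x\}$ are at pairwise distances greater than $4\rho$, and they form a connected graph when those at distance at most $5\rho$ are joined. Counting subtrees shows that there are at most $\beta^{10m}$ skeletons. All of them lie among the at most $\beta^{5m}$ links within distance $5\rho m$ of $x$.

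Call a link \textit{blocked} if there is a star within distance $2\rho$ of it. Call a state \textit{bad} if some skeleton has at least $m/2$ blocked links. Distinct links of a skeleton are blocked by distinct stars. By (\ref{eqstars}),
\begin{equation*}
{\Pr}_S(\text{bad})\le\beta^{10m}\,2^m\,(2\lambda\beta^2)^{m/2}=2^{-m}\le1/8.
\end{equation*}

Suppose that $w$ is not bad, that $t$ forbids a value, and that $Q_t(w)$ has more than $k$ vertices. Then $Q_t(w)$ contains more than $m\beta^4$ variables. They form a connected set of links in $\Lambda$, because a constant entry joins the row and the column of the same network edge.

These variables contain a skeleton. Indeed, start from $x$. While at most $m$ links have been chosen, some variable of $Q_t(w)$ is at distance greater than $4\rho$ from all of them. By connectedness, one is at distance exactly $4\rho+1\le5\rho$ from the chosen set, and we add it.

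At least $m/2$ links of this skeleton are unblocked, and all are pivotal. Apply Lemma \ref{lem3} with $j=1$ and $r=m/2$, taking for $\cal J$ the single links within distance $5\rho m$ of $x$. This is allowed by (\ref{eqparam2}). For each $t$, the event just described has probability at most $4/(m\lambda)=1/(8\rho)$. Together with (\ref{eqsmall}), this gives
\begin{equation*}
\mathbb{E}_S[F]\le\frac D8+(\Delta+1)^{2k}+\frac N{8\rho}\le\frac D2.
\end{equation*}
Inequality (\ref{eqratio}) completes the induction, and $Z(X)>0$.

\textit{Step 2: Retiming.} Take a state on $X$ and assign its stars by Lemma \ref{lem1}. Suppose that the starred connection $x=(p,e)$ receives $z^b$, where $0\le b<N$. Define a function on the vertices of $\Lambda$ by
\begin{equation*}
\phi_x(g)=\max\{0,\;b-D\cdot\mathrm{dist}_{\Lambda-x}(e,g)\}.
\end{equation*}
If $x$ receives zero, put $\phi_x=0$.

In the first case $\phi_x(e)=b$. Also $\phi_x(p)=0$, since the girth condition gives $\mathrm{dist}_{\Lambda-x}(e,p)\ge\rho$. Across any link other than $x$, the function $\phi_x$ changes by at most $D$. It vanishes at both ends of every link at distance greater than $\rho$ from $x$. As stars are more than $2\rho$ apart, each link is affected by at most one $\phi_x$, and a starred link only by its own.

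Let $\phi=\sum_x\phi_x$, and multiply every $x_{e,p}$ by $z^{\phi(p)-\phi(e)}$. This multiplies each row $e$ of $W$ by $z^{-\phi(e)}$ and each column $p$ by $z^{\phi(p)}$, so all $f_t$ remain nonzero. The unassigned source variables are only rescaled, which does not affect validity. Each starred coefficient becomes $0$ or $1$. Every other exponent on $X$ moves from $[D,2D-1]$ into $[0,3D-1]$. Finally, assign the source variables by Lemma \ref{lem1}.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop4}}
\label{appG}

We first need a fact about the symmetric group $S_n$.

\begin{lemma}
\label{lem4}
Let $j\ge1$, $\ell=16j^2+1$ and $n=\ell+2j$. Partition $S_n$ into at most $L\le2^{j-1}$ classes. Choose a permutation $\pi$ and an $\ell$-cycle $c$ uniformly and independently. Then $\pi$ and $\pi c$ lie in the same class with probability at least $1/(2L)$.
\end{lemma}
\begin{IEEEproof}
The symmetric operator that averages over right multiplication by $\ell$-cycles has eigenvalues $\chi^\theta(c)/d_\theta$. Here $\theta$ ranges over the partitions of $n$, and $d_\theta$ is the number of standard tableaux of shape $\theta$. The Murnaghan--Nakayama rule \cite{Sag} states that
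\begin{equation*}
\chi^\theta(c)=\sum_\nu(-1)^{\mathrm{rows}(\theta/\nu)-1}d_\nu.
\end{equation*}
The sum is over the partitions $\nu\subset\theta$ of $2j$ for which $\theta/\nu$ is a border strip, meaning a connected shape with no $2\times2$ square. We show that every eigenvalue is at least $-2^{-j}$.

Suppose that $\theta$ has at most $j$ cells outside its first row. Then $\nu_1\ge j\ge\theta_2$ for each $\nu$ in the sum. The strip meets the first row, and its cells there have no cell of $\theta$ below them. So the whole strip lies in that row, and $\chi^\theta(c)\ge0$. The same holds with columns in place of rows, because $\ell$ is odd.

In the remaining case, assume that the sum is nonempty. A strip of $\ell$ cells meets $\ell+1$ rows and columns in total. Transposition preserves $d_\theta$, so in bounding $d_\theta$ we may assume $\theta_1\ge8j^2$. Then $\theta$ contains a diagram with $8j^2$ cells in its first row and $j$ cells below. Put $1,\dots,j$ at the start of that row. Any $j$ of the other $8j^2$ numbers can then be placed in the lower cells to form a standard tableau. Hence
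\begin{equation*}
d_\theta\ge\binom{8j^2}{j}\ge(8j)^j.
\end{equation*}
There are at most $4^j$ partitions $\nu$ of $2j$, and $\sum_\nu d_\nu^2=(2j)!$. By the Cauchy--Schwarz inequality, $|\chi^\theta(c)|\le(4j)^j$. This proves the eigenvalue bound.

Split the indicator function of a class of density $\alpha$ into its constant part and the orthogonal part. The eigenvalue bound shows that the class contains both $\pi$ and $\pi c$ with probability at least $\alpha^2-2^{-j}\alpha$. Summing over the classes gives at least $1/L-2^{-j}\ge1/(2L)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop4}]
Put $j=\lceil\log N\rceil$ and $M=\lfloor N/\log^8N\rfloor$, and take $\ell$ and $n=O(\log^2N)$ as in Lemma \ref{lem4}.

\textit{The network.} Let $h=2n$. The source has exactly $h$ outgoing edges, whose sequences we call $U_1,\dots,U_n,V_1,\dots,V_n$. Regard them as the vertices of $K_{n,n}$. For each edge $(i,l)$ of $K_{n,n}$ there is a coding node with one output and two inputs, fed from $U_i$ and $V_l$. All copying is done by binary trees of relay nodes, arranged so that each coding node is at depth $O(\log n)$. There are two kinds of sinks.
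\begin{itemize}
\item For each $(i,l)$, one sink receives the output of node $(i,l)$ and all source sequences except $U_i$. Another receives that output and all source sequences except $V_l$.
\item For each of $N-2n^2$ pairs $(\pi,c)$, to be chosen below, the perfect matchings given by $\pi$ and $\pi c$ differ in one cycle $C$ of length $2\ell$. A sink receives the outputs for the edges of $C$ and the source sequences for the vertices outside $C$.
\end{itemize}
Subdivide each network edge into $\lceil\log\log N\rceil$ edges. The degree and girth conditions then hold.

Each sink has $h$ edge-disjoint paths. For the first kind this is immediate. For the second kind, orient $C$ and route each of its vertices through the coding node of the next edge. If every flow sends the $i$th imaginary edge to the $i$th source edge, then $\gamma=n^2=O(\log^4N)$.

\textit{A necessary condition.} Consider a feasible scheme with memory at most $M$ per incoming edge at the intermediate nodes. The $h$ source edges must carry independent combinations of the messages, so we may take them as a basis. Node $(i,l)$ outputs $\alpha_{il}U_i+\beta_{il}V_l$. The sinks of the first kind force both coefficients to be nonzero.

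Each coefficient is a product of monomials along a single path of length $O((\log\log N)^2)$. Thus $\alpha_{il}/\beta_{il}=z^{\omega_{il}}$ with $|\omega_{il}|\le R$, for a fixed integer
\begin{equation*}
R=O\left(M(\log\log N)^2\right).
\end{equation*}
The determinant of the coefficient matrix on the cycle $C$ has two terms, one for each orientation. Their ratio is $z^{\omega(\pi)-\omega(\pi c)}$, where $\omega(\pi)=\sum_i\omega_{i,\pi(i)}$. In characteristic two, the sink for $(\pi,c)$ therefore fails if $\omega(\pi)=\omega(\pi c)$.

\textit{Choosing the sinks.} Choose the pairs $(\pi,c)$ independently and uniformly. For a fixed array $\omega$, the function $\omega(\pi)$ takes at most
\begin{equation*}
L=2nR+1=O\left(N(\log\log N)^2/\log^6N\right)
\end{equation*}
values. For large $N$ we have $L\le2^{j-1}$. By Lemma \ref{lem4}, each pair satisfies $\omega(\pi)=\omega(\pi c)$ with probability at least $1/(2L)$. The probability that some array avoids all these equalities is at most
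\begin{equation*}
(2R+1)^{n^2}\exp\left(-\frac{N-2n^2}{2L}\right).
\end{equation*}
The logarithm of the first factor is $O(\log^5N)$, while the fraction in the exponent is $\Omega(\log^6N/(\log\log N)^2)$. The product is below one for large $N$. For some choice of the pairs, no feasible scheme has memory at most $M$ on every edge entering an intermediate node. This proves the proposition.
\end{IEEEproof}

\end{document}
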